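# Order Barriers for Orchestrated Value Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning values in a nonlinearly mapped space introduces a Jensen gap, generally of first order in the regular-space learning rate $\beta$. We ask whether the gaps of several reward channels can cancel each other, and how many channels this takes. We give algebraic conditions that are necessary and sufficient for the error to be $O(\beta^K)$. Under these conditions the algorithm follows ordinary Q-Learning to that accuracy on every data sequence and at every time. We then prove a sharp barrier: with nonlinear mappings and no superfluous channels, order $K$ requires $dK$ channels, where $d$ is the rank of the reward decomposition. Ensembles with positive weights cannot exceed order two, and the ensembles of highest order are precisely those whose slopes are powers of a single slope. For fixed $\beta$, exact cancellation is impossible unless the nonlinear channels jointly carry no reward. Nevertheless, $O(\log(1/\varepsilon))$ power mappings achieve error $\varepsilon$, even at $\beta=1$.

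## 1 Introduction

Value functions can range over many orders of magnitude, and it often helps to learn them through a compressive mapping such as the logarithm. The price is that stochastic targets are averaged in the wrong space. Log Q-Learning (van Seijen et al., 2019) controls the resulting Jensen gap with a second learning rate $\beta_{reg}$, and converges when this rate vanishes. Orchestrated Value Mapping (Fatemi & Tavakoli, 2022) extends the construction to any number of weighted reward channels, each with its own mapping. In the deep Log Q-Learning experiments $\beta_{reg}$ is constant. Van Seijen et al. note that a constant rate leaves a bias, which they control by keeping the rate small.

Having several mappings suggests another remedy. A concave mapping underestimates and a convex one overestimates, so their errors might cancel. It is not evident that cancellation can survive learning. Each channel bootstraps from its own biased values, and all channels are coupled through a discontinuous greedy action.

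A related line of work applies Richardson extrapolation to the stationary bias of constant-step algorithms (Zhang & Xie, 2024; Zhang et al., 2024; Madhusudanarao & Singh, 2026). It combines runs with different step sizes. We borrow the classical extrapolation weights, but our setting has one run, shared step sizes and arbitrary mappings. The closest classification result we know is the solution of the Matkowski–Sutô problem (Daróczy & Páles, 2002). It says that two quasi-arithmetic means of a fair coin always average to the expectation only if their generators are affine or equivalent to $e^{px}$ and $e^{-px}$. That concerns two mappings and a single transition.

This paper determines how much cancellation is possible for any number of smooth mappings in tabular control. We find the complete order conditions (Theorem 1), the exact number of channels needed to meet them (Theorem 2), and what remains possible when $\beta_{reg}$ is not small (Theorem 3).

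## 2 Value Mapping

We consider finite Markov decision processes (MDPs) with a fixed discount factor $\gamma\in(0,1)$, and write $\Gamma=1/(1-\gamma)$. Each transition produces a vector of channel rewards $\mathbf r=(r^{(1)},\dots,r^{(L)})$ from a set $\mathcal R\subset\mathbb R^L$ that contains $0$ and has compact convex hull. The scalar reward is $\lambda\cdot\mathbf r$, with optimal value function $Q^*$. All weights $\lambda_j$ are nonzero, and neither the scalar reward nor any channel vanishes identically on $\mathcal R$. Let

$$W=\operatorname{span}\mathcal R,\qquad d=\dim W,\qquad \mathcal C=\Gamma\operatorname{conv}\mathcal R .$$

Channel $j$ has a mapping $f_j$ on the interval $D_j$, the $j$-th projection of $\mathcal C$. We call $(\mathcal R,\lambda,f_1,\dots,f_L)$ an *orchestra*.

**Assumption 1.** Either $\mathcal R$ is convex or $\gamma\ge d/(d+1)$.

**Assumption 2.** Each $f_j$ is infinitely differentiable on $D_j$, and $f_j'$ does not vanish there.

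Assumption 1 supplies enough test environments and is used only for necessity. The mappings need not be convex or concave.

### 2.1 Base Algorithm

We write the algorithm of Fatemi & Tavakoli (2022) in the regular space. It keeps a table of vectors $X_t(s,a)\in\mathbb R^L$ and sets $Q_t=\lambda\cdot X_t$. Initial entries lie in $\mathcal C$ (for example, they are zero), and terminal entries are always zero.

On a transition $(s,a,\mathbf r,s')$ the algorithm picks $\tilde a\in\arg\max_{a'}Q_t(s',a')$. With $q=X_t(s,a)$, it then updates

$$u=\mathbf r+\gamma X_t(s',\tilde a),\qquad X_{t+1}(s,a)=f^{-1}\Big((1-\eta_t)f(q)+\eta_t f\big(q+\beta_t(u-q)\big)\Big).\tag{1}$$

Here $f$ applies $f_j$ to coordinate $j$. The learning rates $\beta_t=\beta_{reg,t}$ and $\eta_t=\beta_{f,t}$ lie in $[0,1]$. Each new coordinate lies between those of $q$ and $u$, so it stays in $D_j$.

Let $\bar Q_t$ denote ordinary Q-Learning on the same transitions, started from $Q_0$, with learning rate $\alpha_t=\eta_t\beta_t$.

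A *standard run* samples transitions from an MDP, keeps $\beta_t\equiv\beta>0$, and chooses $\eta_t$ before the outcome of the transition is drawn. It requires $\sum_t\eta_t^2<\infty$, and $\sum\eta_t=\infty$ over the visits to each nonterminal pair. In such a run $\bar Q_t\to Q^*$ with probability one (Jaakkola et al., 1994).

## 3 Reward Decomposition

The rank $d$ counts the independent reward signals. Splitting the reward by sign gives $L=d=2$. The two magnitude-based configurations of Fatemi & Tavakoli have $L=d=3$. An *ensemble* gives every channel the same reward, so $d=1$ and $\sum_j\lambda_j=1$.

The mappings enter through their curvatures $\kappa_j=f_j''/f_j'$, which up to sign are the risk-aversion coefficients of Pratt (1964). For $x\in\mathcal C$ put $\kappa(x)=(\kappa_j(x_j))_j$. All products of vectors are coordinatewise. The product $ST$ of two subspaces is the span of the products of their elements. Define

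$$A=\operatorname{span}\{\kappa(x)\,w:\ x\in\mathcal C,\ w\in W\},\qquad m=\dim A .$$

For an ensemble, $m$ is the number of linearly independent functions among $\kappa_1,\dots,\kappa_L$. An orchestra has *order at least $K$* if

$$\lambda\perp WA^k\qquad\text{for }k=1,\dots,K-1.\tag{2}$$

For an ensemble, this says that $\sum_j\lambda_j\kappa_j(x_1)\cdots\kappa_j(x_k)=0$ for all points $x_1,\dots,x_k$ of the common domain.

One can inflate $d$ and $m$ by adding two identical channels with opposite weights. To exclude this, call an orchestra of order at least $K$ *$K$-minimal* if deleting any nonempty set of channels changes the scalar reward or brings the order below $K$.

## 4 Cancellation of Jensen Gaps across Channels

### 4.1 Order Conditions

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent for each integer $K\ge1$.*

1. *The orchestra has order at least $K$.*
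2. *There is a constant $C$ such that, for every $\beta\in(0,1]$, every sequence of transitions and all learning rates with $\beta_t\le\beta$,*
$$\sup_t\|Q_t-\bar Q_t\|_\infty\le C\beta^K .$$
3. *On each finite acyclic MDP with one action, standard runs almost surely satisfy $\limsup_t\|Q_t-Q^*\|_\infty=o(\beta^{K-1})$ as $\beta\to0$.*

*One may take $C=C_0\Gamma^{K+1}$, where $C_0$ depends only on $K$, $\lambda$, and the mappings with their domains.*

The proof is in Appendix A. Statement 2 is deterministic. It needs no action gap, exploration condition or decay of learning rates, and its constant does not depend on the number of states. Hence any sup-norm guarantee for Q-Learning on the same data holds for the orchestra, up to an additive $C\beta^K$.

### 4.2 Order Barriers

For distinct nonzero numbers $p_1,\dots,p_n$, let

$$\ell_j=\prod_{i\ne j}\frac{p_i}{p_i-p_j}.\tag{3}$$

These are the unique weights with $\sum_j\ell_jP(p_j)=P(0)$ for all polynomials $P$ of degree below $n$.

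**Theorem 2.** *Let Assumption 2 hold and let $K\ge2$.*

1. *Every $K$-minimal orchestra satisfies*
$$L\ \ge\ d+(K-1)\,m.\tag{4}$$
*If no mapping is affine, then $m\ge d$ and so $L\ge dK$.*
2. *For all $m\ge d\ge1$, some $K$-minimal orchestra of non-affine mappings attains equality in (4). Moreover, any orchestra with $L=d$ and non-affine mappings can be raised to order $K$ with $dK$ channels, retaining its original mappings among them.*
3. *An ensemble of $L\ge2$ non-affine mappings has order at most $L$. It has order $L$ exactly when $|f_j'|$ is proportional to $|f_1'|^{p_j}$ for distinct nonzero $p_j$, and $\lambda_j=\ell_j$.*
4. *If some mapping is non-affine and some $w\in W$ has $\lambda_jw_j>0$ for every $j$, then the order is at most two.*

The proof, in Appendix B, uses a linear analogue of Kneser's addition theorem.

By (4), each additional order costs $m$ redundant channels. Decompositions by sign or magnitude have no redundancy, so with any non-affine mapping they have order one. Diversity is also costly: a minimal ensemble with linearly independent curvatures cannot even reach order two. Part 4 covers all ensembles with positive weights, including those placed on top of independent channels.

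### 4.3 Fixed Learning Rate

For an offset $b>0$, define the power mappings $f_\theta(x)=((x+b)^\theta-1)/\theta$, with $f_0(x)=\log(x+b)$.

**Theorem 3.**

1. *Let Assumption 1 hold, and let each $f_j$ be merely continuously differentiable with nonvanishing derivative. Fix $\beta\in(0,1]$. If standard runs converge to $Q^*$ on every finite acyclic MDP with one action, then*
$$\sum_{j:\ f_j\text{ non-affine}}\lambda_jr^{(j)}=0\qquad\text{for all }\mathbf r\in\mathcal R .$$
2. *Let rewards lie in $[0,1]$ and let $I$ be a compact interval. There are $C<\infty$ and $\rho<1$, depending only on $b,\gamma,I$, with the following property. For any distinct $\theta_1,\dots,\theta_L\in I\setminus\{1\}$, the ensemble $f_{\theta_1},\dots,f_{\theta_L}$ admits weights such that*
$$\sup_t\|Q_t-\bar Q_t\|_\infty\le C\rho^L$$
*for all transition sequences and all $\beta_t,\eta_t\in[0,1]$.*

The proof is in Appendix C. Part 2 includes $\beta_t\equiv1$, where targets are averaged purely in the mapped spaces. All the exponents may be taken close to zero, so that every channel is nearly logarithmic.

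### 4.4 Remarks

**The original convergence theorem.** Theorem 1 of Fatemi & Tavakoli (2022) asserts convergence to $Q^*$ with $\beta_{reg}$ allowed to be constant. Under Assumption 1, Theorem 3 shows that this fails for every orchestra whose nonlinear channels jointly carry reward. The proof of their Lemma 2 bounds an error added outside the factor $\beta_{reg}\beta_f$, whereas its statement places that error inside the factor.

**Effect on the policy.** Suppose the order is exactly $K$. Appendix A then provides a chain whose limiting error is $c\beta^K+O(\beta^{K+1})$ with $c\neq0$. By continuity, its true value can be taken in the interior of $\lambda\cdot\mathcal C$. Offer a choice between this chain and a deterministic return in the middle third between its true and learned values. The limiting greedy policy chooses wrongly, so the worst-case policy loss is also of order $\beta^K$.

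**Size of the weights.** Suppose an ensemble of order $K$ has all $\kappa_j(x)$ in $[-k_2,-k_1]$ at some $x$, where $0<k_1<k_2$. By (2), $\sum_j\lambda_jP(\kappa_j(x))=P(0)$ when $\deg P<K$. Taking a shifted Chebyshev polynomial gives

$$\|\lambda\|_1\ge T_{K-1}\!\left(\frac{k_2+k_1}{k_2-k_1}\right).$$

Such ensembles therefore need exponentially large weights. By Theorem 1, these amplify sampling noise only through the $O(\beta^K)$ term. They could, however, amplify function-approximation error.

## 5 An Illustration

Take $f_1(x)=\log(x+b)$. The choice $p=(1,-1)$ pairs it with $(x+b)^2$ at equal weights. This has order two, the best possible with positive weights. The choice $p_j=j$ gives the concave mappings $\log(x+b),\,-(x+b)^{-1},\dots,-(x+b)^{1-K}$ with weights $(-1)^{j-1}\binom Kj$, and has order $K$. Using it for each sign of the reward gives Log Q-Learning of order $K$ with the optimal $2K$ channels.

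Consider one transition paying $0$ or $1$ with equal probability, and let $b=1$. The fixed-point equations for the logarithm and the square are quadratic. Their limiting errors are, respectively,

$$e_\mp=\frac{-3+\sqrt{9\mp\beta(2-\beta)}}{2(2-\beta)}.$$

| $\beta$ | Logarithm alone | Logarithm and square |
|---|---|---|
| $1$ | $-8.6\times10^{-2}$ | $-2.3\times10^{-3}$ |
| $0.1$ | $-8.4\times10^{-3}$ | $-4.4\times10^{-5}$ |
| $0.01$ | $-8.3\times10^{-4}$ | $-4.6\times10^{-7}$ |

## 6 Conclusion

Jensen gaps can be cancelled across channels to any finite order, and the exact cost is $d+(K-1)m$ channels. Our results are tabular, and their constants can be large for a logarithm with a small offset. Theorems 1 and 2 require smoothness, so the piecewise LogLin mapping is covered only by the first part of Theorem 3. We have not shown that the rate $\rho^L$ in its second part is optimal.

## A Proof of Theorem 1

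Fix a run and freeze its transitions, learning rates and bootstrap actions $\tilde a$. Let $Y_t$ be the linear learner that uses these actions:

$$Y_0=Q_0,\qquad Y_{t+1}(s,a)=(1-\alpha_t)Y_t(s,a)+\alpha_t\big(\lambda\cdot\mathbf r+\gamma Y_t(s',\tilde a)\big).$$

**Lemma 1.** *If $\sup_t\|Q_t-Y_t\|_\infty\le\varepsilon$, then $\sup_t\|Q_t-\bar Q_t\|_\infty\le2\Gamma\varepsilon$.*

*Proof.* Since $\tilde a$ is greedy for $Q_t$, it is $2\varepsilon$-greedy for $Y_t$. Put $E=2\gamma\Gamma\varepsilon$. If $\|Y_t-\bar Q_t\|_\infty\le E$, the updated entries differ by at most $(1-\alpha_t)E+\alpha_t\gamma(E+2\varepsilon)=E$. Finally, $E+\varepsilon\le2\Gamma\varepsilon$. ∎

The next two lemmas are proved after the theorem.

**Lemma 2.** *Suppose $\beta_t\le\beta$ for all $t$. There are tables $X_t(z)$, smooth in $z\in[0,\beta]$, with $X_t(\beta)=X_t$ and $\lambda\cdot X_t(0)=Y_t$, such that for all $t$ and $k\ge1$:*

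1. *Every entry of $\partial_z^kX_t(0)$ lies in $WA+\dots+WA^k$.*
2. *If $\beta\Gamma\le c$, then $\|\partial_z^kX_t(z)\|_\infty\le B_k\Gamma^k$.*

*The constants $c>0$ and $B_1,B_2,\dots$ depend only on the mappings and their domains.*

For a single mapping $f$ on $D$ and $x,y\in D$, define

$$\psi(q)=\tfrac12f\big(q+\beta(x-q)\big)+\tfrac12f\big(q+\beta(y-q)\big)-f(q).$$

By monotonicity of $f$, this function has a zero, and all its zeros lie between $x$ and $y$. When the zero is unique, we call it $M_\beta(x,y)$.

**Lemma 3.**

1. *Under Assumption 2, $M_\beta$ is defined on $D^2$ for all small $\beta$ and is jointly smooth in $(\beta,x,y)$ up to $\beta=0$. Moreover, $M_0(x,y)=(x+y)/2$ and $\partial_1\partial_2M_\beta(x,x)=-\beta\kappa(x)/4$.*
2. *If $f$ is only $C^1$ with $f'\ne0$, then for each $\beta\in(0,1]$ the function $M_\beta$ is defined and $C^1$ near the diagonal.*
3. *In a standard run, suppose a fair coin selects an entry's target from two quantities that are known before the toss and converge to $x$ and $y$. If $M_\beta(x,y)$ is defined, the entry converges to it almost surely.*

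**Statement 1 implies statement 2.** Suppose $\beta\Gamma\le c$. By (2) and Lemma 2, the derivatives of $\lambda\cdot X_t(z)$ of orders $1,\dots,K-1$ vanish at zero. Taylor's theorem gives

$$\|Q_t-Y_t\|_\infty\le\|\lambda\|_1B_K(\beta\Gamma)^K/K!,$$

and Lemma 1 applies. If $\beta\Gamma>c$, enlarge $C_0$, using that both $Q_t$ and $\bar Q_t$ are bounded by $\sum_j|\lambda_j|\operatorname{diam}D_j$.

**Statement 2 implies statement 3.** This follows from $\bar Q_t\to Q^*$.

**Statement 3 implies statement 1.** As in the order theory of Runge–Kutta methods (Butcher, 1963), we build test problems that isolate each condition.

First, every $x\in\mathcal C$ is the return $\sum_t\gamma^t\mathbf r_t$ of a sequence in $\mathcal R$. For convex $\mathcal R$, a constant sequence works. Otherwise we use an argument of Sorin (1986). By Carathéodory's theorem, $x/\Gamma$ is a convex combination of at most $d+1$ rewards. One of them, $\mathbf r_0$, has weight at least $1/(d+1)\ge1-\gamma$. Hence $(x-\mathbf r_0)/\gamma\in\mathcal C$, and we iterate.

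Write $x^{[n]}$ for the sum of the first $n$ terms. These truncations show that returns of finite paths are dense in $\mathcal C$.

Choose $n,k\ge1$, points $x_1,\dots,x_k\in\mathcal C$, and finite-path returns $y_0,\dots,y_k$. Build the following chain.

- From state $0$, a deterministic path collects $y_0$ and terminates.
- At state $i\ge1$, a fair coin selects one of two deterministic paths. One collects $x_i^{[n]}$ in $n$ steps and arrives at state $i-1$. The other collects $y_i$ and terminates.

Apply Lemma 3 backwards from termination, with $x=y$ at deterministic states. For small $\beta$, the vector learned at state $i$ converges to $v_i$, where, coordinatewise,

$$v_0=y_0,\qquad u_i=x_i^{[n]}+\gamma^nv_{i-1},\qquad v_i=M_\beta(u_i,y_i).\tag{5}$$

At $\beta=0$, the number $\lambda\cdot v_k$ is the true value of state $k$. The recursion (5) makes sense for all $y_i\in\mathcal C$, and $\mathcal C$ is the closure of its interior in $W$. The derivative of $\lambda\cdot v_k$ with respect to $y_0$ in a direction $w_0\in W$ is

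$$\gamma^{nk}\ \lambda\cdot\Big(w_0\prod_{i=1}^k\partial_1M_\beta(u_i,y_i)\Big).\tag{6}$$

Let $k\le K-1$. By statement 3, $\partial_\beta^k(\lambda\cdot v_k)$ vanishes at $\beta=0$ for all finite-path returns $y_i$. By continuity it vanishes for all $y_i\in\mathcal C$. Thus the $k$-th $\beta$-derivative of (6) also vanishes at zero.

Divide by $\gamma^{nk}$ and let $n\to\infty$. By induction on $i$, the $\beta$-derivatives of $v_i$ are bounded uniformly in $n$. Hence $u_i\to x_i$ together with all $\beta$-derivatives, and

$$\partial_\beta^k\Big|_{\beta=0}\ \lambda\cdot\Big(w_0\prod_{i=1}^k\partial_1M_\beta(x_i,y_i)\Big)=0\qquad\text{for all }x_i,y_i\in\mathcal C .$$

Differentiate once in each $y_i$, in a direction $w_i\in W$, and set $y_i=x_i$. Lemma 3 gives

$$k!\,(-\tfrac14)^k\ \lambda\cdot\Big(w_0\prod_{i=1}^k\kappa(x_i)w_i\Big)=0 .$$

These products span $WA^k$, which proves (2). ∎

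### Proof of Lemma 2

For one channel, define $\sigma(q,v,\eta)\in[0,1]$ by

$$\int_0^\sigma f'\big(q+\nu(v-q)\big)\,d\nu=\eta\int_0^1f'\big(q+\nu(v-q)\big)\,d\nu .\tag{7}$$

Since $f'$ does not vanish, $\sigma$ is unique and smooth. It satisfies $f(q+\sigma(v-q))=(1-\eta)f(q)+\eta f(v)$ and $\sigma(q,q,\eta)=\eta$.

Put $\omega_t=\beta_t/\beta$ and $X_0(z)=X_0$. Compute $q$ and $u$ from $X_t(z)$ using the frozen action, set $\delta=u-q$, and update coordinatewise by

$$q^+=q+\beta_t\,\delta\,\sigma(q,\ q+z\omega_t\delta,\ \eta_t).\tag{8}$$

The new value lies between $q$ and $u$, so the tables are well defined and smooth in $z$. At $z=\beta$ this is (1). At $z=0$ it is $q^+=q+\alpha_t\delta$. Therefore $\lambda\cdot X_t(0)=Y_t$, and all entries of $X_t(0)$ lie in $\mathcal C$.

#### Part 1

We work with formal Taylor series in $z$ with coefficients in $\mathbb R^L$. Let $\mathcal I$ consist of the series $\sum_{k\ge1}c_kz^k$ with $c_k\in A+\dots+A^k$. This vector space contains $zA$. It is closed under products, and under infinite sums in which each power of $z$ occurs finitely often.

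Let $\mathcal M$ consist of finite sums of terms $w\phi$ with $w\in W$ and $\phi\in\mathcal I$. We prove by induction on $t$ that every entry of $X_t(z)-X_t(0)$ lies in $\mathcal M$, which implies Part 1. The case $t=0$ is trivial.

Differentiating $\kappa(x)w_0\in A$ along directions in $W$ gives

$$\kappa^{(n)}(x)\,w_0w_1\cdots w_n\in A\qquad(x\in\mathcal C,\ w_i\in W),\tag{9}$$

where $\kappa^{(n)}$ is the coordinatewise $n$-th derivative. By the induction hypothesis, $q=x+\mu$ with $x\in\mathcal C$ and $\mu\in\mathcal M$, and $\delta\in W+\mathcal M$. Put $h=z\omega_t\delta$. Then

$$\kappa^{(n)}(q)\,h^{n+1}=(z\omega_t)^{n+1}\sum_{i\ge0}\frac1{i!}\,\kappa^{(n+i)}(x)\,\mu^i\delta^{n+1}.$$

Each product $\mu^i\delta^{n+1}$ is a sum of terms having $n+i+1$ factors from $W$ and one factor from $\mathbb R\mathbf 1+\mathcal I$. By (9), the displayed series lies in $\mathcal I$. Since $\kappa=(\log|f'|)'$,

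$$\frac{f'(q+\nu h)}{f'(q)}=\exp\sum_{n\ge0}\kappa^{(n)}(q)\,h^{n+1}\frac{\nu^{n+1}}{(n+1)!}=\mathbf 1+\sum_{n\ge1}e_n\nu^n,$$

where $e_n\in\mathcal I$ is divisible by $z^n$. Equation (7) becomes

$$\sigma=\eta_t\mathbf 1+\sum_{n\ge1}\frac{e_n}{n+1}\big(\eta_t\mathbf 1-\sigma^{n+1}\big).$$

Iterate this equation from $\sigma=\eta_t\mathbf 1$. Each iteration fixes one more Taylor coefficient and stays in $\eta_t\mathbf 1+\mathcal I$. Hence $\sigma\in\eta_t\mathbf 1+\mathcal I$. By (8), $q^+\in q+\alpha_t\delta+\mathcal M$, which completes the induction.

#### Part 2

The function $\sigma-\eta$ vanishes when $\eta=0$ and when $v=q$. It therefore equals $\eta(v-q)H(q,v,\eta)$ for a smooth $H$. In one channel, (8) reads

$$q^+=(1-\alpha_t)q+\alpha_tu+\alpha_tz\,G(q,u,z),\qquad G=\omega_t\delta^2H(q,q+z\omega_t\delta,\eta_t).$$

Each derivative of $G$ is bounded on $D^2\times[0,1]$, uniformly in $\omega_t,\eta_t\in[0,1]$. Choose $c\le1$ such that $c(|G_q|+|G_u|)\le\frac12$ in all channels.

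We induct on $k$. Let $g(z)=G(q(z),u(z),z)$. The chain rule and the bounds for lower orders give

$$|g^{(k-1)}|\le C\Gamma^{k-1},\qquad |g^{(k)}-G_qq^{(k)}-G_uu^{(k)}|\le C\Gamma^k .$$

Let $S_t=\|\partial_z^kX_t(z)\|_\infty$, so that $S_0=0$ and $|u^{(k)}|\le\gamma S_t$. Using $(zg)^{(k)}=zg^{(k)}+kg^{(k-1)}$ and $z\le c/\Gamma$, we obtain

$$|\partial_z^kq^+|\le\Big(1-\frac{\alpha_t}{2\Gamma}\Big)S_t+\alpha_t(k+1)C\,\Gamma^{k-1}.$$

The other entries are unchanged. Induction on $t$ gives $S_t\le2(k+1)C\,\Gamma^k$. ∎

### Proof of Lemma 3

#### Part 1

Taylor's formula gives

$$\frac{\psi(q)}{\beta f'(q)}=\frac{x+y}2-q+\beta R(q,x,y,\beta)$$

with $R$ smooth. For small $\beta$, the $q$-derivative of the right side is negative throughout. This gives uniqueness, and the implicit function theorem gives smoothness.

By symmetry, $M_\beta(x+h,x-h)=x+e$ with $e=O(h^2)$. Expanding $\psi=0$ gives $-\beta ef'(x)+\frac12\beta^2h^2f''(x)=O(h^3)$. Thus $e=\frac12\beta\kappa(x)h^2+O(h^3)$. Together with $M_\beta(x,x)=x$, this yields the stated mixed derivative.

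#### Part 2

At $x=y=q$ we have $\psi'(q)=-\beta f'(q)\ne0$. By uniform continuity of $f'$, the derivative $\psi'$ has constant nonzero sign between $x$ and $y$ whenever these are close enough. The implicit function theorem applies again.

#### Part 3

Replacing $f$ by $-f$ does not change (1), so take $f$ increasing. At each visit, $f(q_t)$ changes by $\eta_t(\psi(q_t)+o(1)+\xi_t)$, where the $\xi_t$ are bounded martingale differences. The series $\sum\eta_t\xi_t$ converges almost surely.

Outside any neighbourhood of the unique zero, the drift eventually points towards that zero and is bounded away from $0$. Since $\sum\eta_t=\infty$ and $\eta_t\to0$, the iterates enter the neighbourhood infinitely often. Their excursions beyond it are bounded by one increment plus a tail oscillation of the noise series, both of which tend to zero. ∎

## B Proof of Theorem 2

For a subspace $S\subseteq\mathbb R^n$, let $\operatorname{St}(S)=\{x:xS\subseteq S\}$. We use the following published results.

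**Lemma 4** (Mirandola & Zémor, 2015, Lemma 2.7 and Theorem 3.3). *Every subalgebra of $\mathbb R^n$ has a basis of indicators of disjoint sets. For nonzero subspaces $S,T\subseteq\mathbb R^n$,*

$$\dim ST\ge\dim S+\dim T-\dim\operatorname{St}(ST).$$

#### Part 1

Let $N$ be the set of non-affine channels, which is the support of $A$. If $N$ is empty, (4) is trivial. Otherwise regard $U=WA+\dots+WA^{K-1}$ as a subspace of $\mathbb R^N$. Its stabilizer is an algebra containing $\mathbf 1$, so it is spanned by the indicators of the blocks of a partition of $N$.

Fix a block $J$, and denote restriction to $J$ by a subscript. Put $d_J=\dim W_J$ and $m_J=\dim A_J$. Since $\mathbf 1_JU\subseteq U$, we have $\lambda_J\perp U_J$. An element of $\operatorname{St}(U_J)$, extended by zero, stabilizes $U$. Hence $\operatorname{St}(U_J)$ consists of the constants.

Suppose $\mathbf 1\in A_J$. Then $W_J\subseteq U_J$, so $\lambda_J\perp W_J$. Deleting $J$ would then preserve both the scalar reward and (2), contrary to minimality. Therefore $B=\mathbb R\mathbf 1+A_J$ has dimension $m_J+1$.

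Now $U_J=W_JA_JB^{K-2}$. The stabilizer of each partial product is contained in $\operatorname{St}(U_J)$, so it has dimension one. Repeated use of Lemma 4 gives

$$\dim U_J\ge(d_J+m_J-1)+(K-2)m_J .$$

The nonzero vector $\lambda_J$ is orthogonal to $U_J$, so $|J|\ge d_J+(K-1)m_J$. Summing over blocks gives $|N|\ge\dim W_N+(K-1)m$. Since $d\le\dim W_N+L-|N|$, inequality (4) follows.

If no mapping is affine, the span of the vectors $\kappa(x)$ has full support. It therefore contains a vector $v$ with no zero coordinate, and $vW\subseteq A$ gives $m\ge d$.

#### Part 2

Start from $d$ linearly independent channels with weights $\mu_i$, and write $m=m_1+\dots+m_d$ with $m_i\ge1$. Replace channel $i$ by $n=1+(K-1)m_i$ copies. Choose distinct nonzero $p_1,\dots,p_n$ and linearly independent smooth functions $g_1,\dots,g_{m_i}$. Give copy $j$ the weight $\mu_i\ell_j$ and a mapping with curvature $\sum_{l=1}^{m_i}p_j^{\,l}g_l$. No such mapping is affine.

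The space $W$ is spanned by the indicators of the $d$ groups of copies, so $A$ and $U$ split over these groups. On group $i$,

$$A=\operatorname{span}(p,\dots,p^{m_i}),\qquad U=\operatorname{span}(p,\dots,p^{n-1}).$$

Thus $\dim A=m$, the weights (3) satisfy (2), and $L=d+(K-1)m$. The order conditions and the scalar reward determine the weights uniquely, and none is zero. Hence no channel can be deleted.

To retain given mappings, take $m_i=1$, $p_1=1$, and $g_1$ equal to the given curvature.

#### Part 3

Suppose the order is at least $K$, and delete channels until the ensemble is $K$-minimal. By Part 1 at least $K$ channels remain, so $K\le L$.

If $K=L$, nothing was deleted and (4) forces $m=1$. Then $\kappa_j=p_j\kappa_1$ with $p_j\ne0$, which integrates to the stated relation between slopes. Condition (2) and $\sum_j\lambda_j=1$ say that $\sum_j\lambda_jP(p_j)=P(0)$ whenever $\deg P<L$. If two of the $p_j$ coincided, some such $P$ would vanish at every $p_j$ but not at $0$. So they are distinct, and $\lambda_j=\ell_j$. The converse is the construction of Part 2.

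#### Part 4

Take $0\ne v\in A$. Then $\lambda\cdot(wv^2)=\sum_j\lambda_jw_jv_j^2>0$, so (2) fails for $k=2$. ∎

## C Proof of Theorem 3

#### Part 1

By Lemma 3, choose $\varepsilon$ so that in every channel $M_\beta(x,y)$ is defined and $C^1$ for $|x-y|<2\varepsilon$. Consider the chains (5) with $\|x_i-y_i\|_\infty<\varepsilon$. For large $n$ we have $\|u_i-x_i\|_\infty<\varepsilon$, so (5) still describes the limits.

By hypothesis and continuity, $\lambda\cdot v_k$ equals the same expression with arithmetic means in place of $M_\beta$. Differentiate in $y_0$ as in (6), divide by $\gamma^{nk}$, and let $n\to\infty$. This gives

$$\lambda\cdot\Big(w\prod_{i=1}^k2\,\partial_1M_\beta(x_i,y_i)\Big)=\lambda\cdot w\qquad(w\in W,\ k\ge0).$$

Let $\mathcal B$ be the span of all nonempty products of the vectors $2\,\partial_1M_\beta(x,y)-\mathbf 1$, where $x,y\in\mathcal C$ and $\|x-y\|_\infty<\varepsilon$. Expanding these products shows that $\lambda\perp W\mathcal B$.

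The support of $\mathcal B$ is the set $N$ of non-affine channels. Indeed, an affine channel has $M_\beta(x,y)=(x+y)/2$ and lies outside the support. Conversely, let $j$ lie outside the support, and restrict to a segment of $\mathcal C$ that projects onto $D_j$. In channel $j$ we get $\partial_1M_\beta=\frac12$ near the diagonal, so $M_\beta$ is the arithmetic mean there. Thus $f_j(q+\beta h)+f_j(q-\beta h)=2f_j(q)$ for interior $q$ and small $h$. A continuous function with this property is affine.

By Lemma 4, the algebra $\mathcal B$ contains the indicator of its support. Hence $\lambda\cdot(w\mathbf 1_N)=0$ for all $w\in W$, as claimed.

#### Part 2

Enlarge $I$ to contain $1$. Fix any transitions, learning rates and bootstrap actions. For each $\theta\in I$, run (1) with $f_\theta$ on these frozen data, and call the table $q_t^\theta$. Then $q_t^1=Y_t$.

We first extend these tables holomorphically in $\theta$, with bounds independent of $t$ and of the data. The argument uses contraction in logarithmic coordinates, a device familiar from recursive utility (Marinacci & Montrucchio, 2010).

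Let $\xi=\log(q+b)$ for the updated entry, and let $\xi'$ be the same quantity for the bootstrap entry. Put

$$\tau=\log\big(r+(1-\gamma)b+\gamma e^{\xi'}\big)-\xi,\qquad Z=1+\beta_t(e^\tau-1).$$

The update becomes

$$\xi^+=\xi+\theta^{-1}\log\big(1+\eta_t(Z^\theta-1)\big)=\xi+\alpha_t\Phi(\tau,\theta,\beta_t,\eta_t).$$

The logarithm here is holomorphic near $\mathbb R^2\times[0,1]^2$ and vanishes when any of $\theta,\beta_t,\eta_t$ is zero. Hence $\Phi$ is holomorphic near that set as well.

The real arguments that occur lie in a fixed compact set. On it,

$$\Phi_\tau=\frac{e^\tau Z^{\theta-1}}{1-\eta_t+\eta_tZ^\theta}\ge c_0>0,\qquad \alpha_t\Phi_\tau=\frac{\beta_te^\tau}{Z}\cdot\frac{\eta_tZ^\theta}{1-\eta_t+\eta_tZ^\theta}\le1 .$$

Also $g=\partial\tau/\partial\xi'$ lies in $[0,\bar\gamma]$ for some fixed $\bar\gamma<1$, because $(1-\gamma)b>0$.

Take $\theta_0\in I$ and a complex $\theta$ with $|\theta-\theta_0|<\varepsilon^2$. Suppose all logarithmic entries for $\theta$ are within $\varepsilon$ of those for $\theta_0$, as they are initially. Let $e$ and $e'$ be the differences at the two entries involved. For small $\varepsilon$, Taylor expansion about the real arguments gives

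$$e^+=(1-\alpha_t\Phi_\tau)e+\alpha_t\Phi_\tau g\,e'+\alpha_tE,\qquad|E|\le C_1\varepsilon^2,$$

with a uniform constant $C_1$. Therefore

$$|e^+|\le\varepsilon-\alpha_t\varepsilon\big(c_0(1-\bar\gamma)-C_1\varepsilon\big)\le\varepsilon$$

for a fixed small $\varepsilon$. By induction, every entry of $q_t^\theta$ is holomorphic on each of these discs. The extensions agree on overlaps because they agree on real intervals. They are thus holomorphic on the $\varepsilon^2$-neighbourhood $\Omega$ of $I$, and bounded there by a constant $C_2$. Both $\Omega$ and $C_2$ depend only on $b,\gamma,I$.

It remains to recover the value at $\theta=1$. We use the classical Blaschke-product method (Osipenko, 1976). Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(1)=0$ and $\varphi'(1)>0$. By symmetry, $\varphi$ is real on $I$. Put

$$\rho=\max_I|\varphi|<1,\qquad z_j=\varphi(\theta_j),\qquad B(z)=\prod_j\frac{z-z_j}{1-z_jz},\qquad \mu_j=-\frac{B(0)}{z_jB'(z_j)} .$$

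For $F$ bounded and holomorphic on the disc, integrate $B(0)F(z)/(zB(z))$ over circles approaching the boundary. The residue theorem gives

$$\Big|F(0)-\sum_j\mu_jF(z_j)\Big|\le|B(0)|\sup|F|\le\rho^L\sup|F| .$$

Taking $F=1$ shows that $\sum_j\mu_j\ge1-\rho$. Define $\lambda_j=\mu_j/\sum_i\mu_i$. These weights are real and nonzero, sum to one, and do not depend on the data.

Now freeze the actions of the ensemble with these weights. Apply the last inequality to each entry of $q_t^\theta-q_t^1$, viewed as a function of $\varphi(\theta)$. This yields

$$\|Q_t-Y_t\|_\infty\le\frac{2C_2\,\rho^L}{1-\rho}\qquad\text{for all }t .$$

Lemma 1 completes the proof. ∎
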